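\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Iterated Out-of-Bag Weights for Random Forest Prediction Error:\\ Sharp Thresholds in Sparse Models with Uniform Binary Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu and Hardin estimate the conditional bias and the conditional prediction error distribution of a random forest by weighting out-of-bag errors by out-of-bag cohabitation. These weights inherit the blind spots of greedy splitting. We show that, in sparse models, repeating their correction on the same trees removes the blind spots at polynomial cost, and we find the exact exponent. There are $p$ uniform binary covariates, and a bounded continuous response depends in an arbitrary way on a fixed number of them. The forest uses bootstrap samples, CART splits over a fixed fraction $\gamma\in(0,1)$ of the covariates, and no sample splitting. Its depth diverges, the sample size and number of trees are at most polynomial in $p$, and the node size and number of trees exceed the number $t$ of iterations by a power of $p$. Every such model has a finite exponent $\kappa^*$, given by a variational formula. The corrected forest and the estimated error distribution converge to the conditional mean and the conditional noise distribution if $t\ge p^{\kappa^*+\epsilon}$, and they do not both converge if $t\le p^{\kappa^*-\epsilon}$. Above the threshold, the prediction intervals have asymptotically exact coverage at every test point. A pure interaction of order $D$ with independent noise has $\kappa^*=D-1$, although the uncorrected forest is known to need exponentially many observations. For a sum of $r$ disjoint two-way interactions with independent noise, weighting errors has threshold $p$, whereas weighting responses has threshold $p^r$.
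\end{abstract}

\section{Introduction}

A random forest prediction $\hat\varphi(x)$ of a response $Y$ is far more useful when it comes with a description of its error at $x$. The fullest such description is the conditional prediction error distribution
\[
F_E(e\mid x):=\Pr\left(Y-\hat\varphi(X)\le e\mid X=x\right),
\]
which determines the conditional bias, the conditional mean squared prediction error, and conditional prediction intervals. \citet{lu2021} estimate it from a single fitted forest. They weight the out-of-bag error of each training observation by how often that observation is out of bag and in the same terminal node as $x$.

This asks the forest to diagnose itself, and it is not clear that it can. A forest errs where its trees have missed some structure, and the weights come from those same trees. Lu and Hardin report one such failure, in which the noise variance depends on a covariate that does not affect the mean. Pure interactions are a more severe case: with binary covariates, greedy forests need a sample size exponential in the dimension to estimate them \citep{tan2024}.

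This paper shows that the weights do contain the missing structure, at a polynomially small strength, and that iterating the correction of Lu and Hardin recovers it. No tree is regrown and no data are held out. We work with $p$ uniform binary covariates and a bounded continuous response that depends on a fixed number of them. The trees are bootstrapped CART trees of diverging depth that try a fixed fraction $\gamma\in(0,1)$ of the covariates at each node. The sample size and number of trees are at most polynomial in $p$, and the number $t$ of iterations is polynomially smaller than both the node size and the number of trees. In this setting we obtain three conclusions.

First, every model can be learned. Polynomially many observations, trees, and iterations give consistent estimates of the conditional mean and of the whole conditional error distribution, and hence intervals with asymptotically exact conditional coverage. No condition links the model to the splitting rule.

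Second, the number of iterations has a sharp threshold $p^{\kappa^*}$, and we identify $\kappa^*$ for every model. It need not be an integer. The exponent for the mean is also the exponent for the number of trees: with polynomially fewer trees, no way of refitting the leaf values is consistent.

Third, weighting errors can beat weighting responses by an arbitrarily large power of $p$. Lu and Hardin suggest this distinction as a reason why their intervals outperform quantile regression forests in simulations. Our thresholds give it a precise form for the iterated weights.

Section~\ref{sec:review} discusses earlier work, and Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:method} defines the iterated estimators. Section~\ref{sec:exponent} defines the exponent and computes it in examples. Section~\ref{sec:theory} states the main theorem, and Section~\ref{sec:conclusion} discusses its limits. The proofs are in the appendix.

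\section{Related Work}
\label{sec:review}

Three lines of work bear on our result: conditional distribution estimation, bias correction, and the analysis of greedy trees in high dimensions.

The consistency theorems of \citet{meinshausen2006} and \citet{lu2021} are for fixed dimension. They assume that every covariate is chosen at every node with probability bounded below, which excludes the difficulty studied here. The theorem of Lu and Hardin also uses two forests and three disjoint samples. \citet{athey2019} and \citet{cevid2022} change the splitting criterion so that it responds to features of the distribution other than the mean. We leave the criterion alone and determine how often CART makes a split that has no population gain.

Repeatedly smoothing residuals is an old idea. It is the twicing of \citet{tukey1977} and the $L_2$ boosting of \citet{buhlmann2003}, and the spectral bounds we use for it are standard \citep{yao2007}. For tree ensembles, \citet{breiman2001b}, \citet{zhang2012}, and \citet{ghosal2021} correct bias by growing new trees on residuals. Keeping the trees fixed is closer to using the forest as a kernel \citep{scornet2016,feng2020} or refitting its leaves jointly \citep{ren2015}. A recent preprint compares joint and separate ridge refits of randomly grown trees, and treats trees grown on the responses in an idealized infinite-sample model \citep{refit2027}. Our kernel is asymmetric and is built from the responses to which it is applied. Its useful part comes from rare events in the tree construction.

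High-dimensional consistency of CART forests is known under conditions that make the signal visible to one split at a time \citep{syrgkanis2020,chi2022,klusowski2024}. For uniform binary covariates and independent additive noise, \citet{tan2024} show that the merged-staircase property of \citet{abbe2022} is necessary, and nearly sufficient for CART. Without it, CART trees and forests that predict by leaf means need $\exp(\Omega(p))$ observations. Proposed remedies alter how trees are grown \citep{blum2024}. To our knowledge, no earlier paper shows that reweighting an ordinary bootstrapped forest recovers every sparse conditional distribution in this setting, or gives the exponent at which it does so. For a single interaction of order $D$, our exponent $D-1$ equals the sample size exponent that \citet{glasgow2024} ($D=2$) and \citet{kou2024} obtain for neural network classifiers.

\section{Setup and Notation}
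\label{sec:setup}

The training sample $\mathcal D_n=\{(X_i,Y_i)\}_{i=1}^n$ consists of independent copies of $(X,Y)$. Limits are taken as $p\to\infty$. A subscript $i$ on $X$ refers to an observation and a subscript $j$ to a coordinate.

\begin{assumption}
\label{as:model}
$X$ has the uniform distribution $\mu$ on $\mathcal X=\{-1,1\}^p$. For $S=\{1,\dots,s\}$ with $s$ fixed, $(X_S,Y)$ is independent of the other covariates and its law does not depend on $p$. Moreover, $|Y|\le1$, and the conditional distribution function $F_Y(\cdot\mid x)$ is continuous.
\end{assumption}

\noindent Covariates in $S$ are \emph{relevant} and the others are \emph{irrelevant}. The estimators know neither $S$ nor $s$. We write
\[
m(x):=\EE[Y\mid X=x],\qquad G(e\mid x):=\Pr(Y-m(X)\le e\mid X=x).
\]
For functions of $(X,Y)$, $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are the population $L^2$ norm and inner product.

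A \emph{node} is a subset of $\mathcal X$ obtained by fixing some coordinates, and its \emph{depth} is their number. A \emph{cell} is a node that fixes only relevant coordinates. The cell of a node is obtained by dropping its irrelevant constraints.

The forest is that of \citet{breiman2001}, stopped at depth $k$. Each of $B$ trees uses an independent bootstrap sample of size $n$. At each node, $p_{\rm try}$ candidate covariates are drawn without replacement. Among those not yet fixed, the tree splits on the one with the largest \emph{gain}, the decrease in the in-bag sum of squares. Ties are broken by order of drawing. Each leaf predicts its in-bag mean, and $\hat\varphi$ is the average of the trees. Splits with an empty child have gain zero, and empty averages are zero.

Let $R_b(x)$ be the leaf of tree $b$ containing $x$, and let $o_{ib}$ indicate that observation $i$ is out of bag for that tree. Let $\hat\varphi^{(i)}$ average the trees with $o_{ib}=1$. The out-of-bag errors and the weights of \citet{lu2021} are
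\[
E_i:=Y_i-\hat\varphi^{(i)}(X_i),\qquad
v_i(x):=\frac{\sum_{b}o_{ib}\ind(X_i\in R_b(x))}{\sum_{i'}\sum_{b}o_{i'b}\ind(X_{i'}\in R_b(x))},
\]
with $v_i(x)=1/n$ if the denominator vanishes.

\section{Iterating the Out-of-Bag Weights}
\label{sec:method}

\subsection{Estimating the Mean and the Error Distribution}

Given values $u_1,\dots,u_n$, start from $g_0=0$ and repeatedly add the weighted average of what remains unexplained:
\[
g_{r+1}(x):=g_r(x)+\sum_{i=1}^nv_i(x)\{u_i-g_r(X_i)\}.
\]
Then $g_t(x)=\sum_iv_i^{(t)}(x)u_i$, where, as row vectors,
\[
v^{(t)}(x):=v(x)\sum_{r=0}^{t-1}(I-V)^r,\qquad V_{ii'}:=v_{i'}(X_i).
\]
For $t\ge1$ these \emph{iterated weights} sum to one, but they may be negative. Let $[\,\cdot\,]$ denote truncation to $[-3,3]$. The corrected forest and its errors are
\[
\hat\varphi_t(x):=\Big[\hat\varphi(x)+\sum_iv_i^{(t)}(x)E_i\Big],\qquad
E_i^{(t)}:=Y_i-\Big[\hat\varphi^{(i)}(X_i)+\sum_{i'}v_{i'}^{(t)}(X_i)E_{i'}\Big].
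\]
We estimate the error distribution of $\hat\varphi_{t-1}$ by
\[
\hat F_t(e\mid x):=\Big[\sum_iv_i^{(t)}(x)\ind\big(E_i^{(t-1)}\le e\big)\Big].
\]
For $t=1$ the truncations are inactive, and $\hat\varphi_1$ and $\hat F_1$ are the bias-corrected forest and the practical estimator of Lu and Hardin. For comparison, we also consider weighting the responses, in the manner of quantile regression forests:
\[
\hat F^Y_t(y\mid x):=\Big[\sum_iv_i^{(t)}(x)\ind(Y_i\le y)\Big].
\]

\subsection{Extensions}

\subsubsection*{Conditional Prediction Intervals}
Since $\hat F_t$ need not be monotone, we define its quantiles by rearrangement \citep{chernozhukov2010}:
\[
\hat Q_t^\alpha(x):=-4+\int_{-4}^4\ind\big(\hat F_t(e\mid x)<\alpha\big)\,de.
\]
The interval $\widehat{\rm PI}_{\alpha,t}(x)$ has endpoints $\hat\varphi_{t-1}(x)+\hat Q_t^{\alpha/2}(x)$ and $\hat\varphi_{t-1}(x)+\hat Q_t^{1-\alpha/2}(x)$.

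\subsubsection*{Errors of the Uncorrected Forest}
Let $\tilde\varphi$ be any fitted predictor with values in $[-3,3]$. It could be $\hat\varphi$, or a fully grown forest whose first $k$ levels supply the weights. Given the fit, its conditional error distribution is $F_Y(e+\tilde\varphi(x)\mid x)$. We estimate this by
\[
\tilde F_t(e\mid x):=\hat F_t\big(e+\tilde\varphi(x)-\hat\varphi_{t-1}(x)\mid x\big),
\]
and we estimate the conditional bias and mean squared prediction error of $\tilde\varphi$ from the first two moments of $\tilde F_t$.

\section{The Exponent of a Model}
\label{sec:exponent}

\subsection{Definition}

Let $m_N$ and $\sigma_N^2$ be the mean and variance of $Y$ given $X\in N$. The \emph{score} of splitting node $N$ on a free coordinate $j$ is the unit vector
\[
\psi_{N,j}:=\frac{\ind_N(X)\,(Y-m_N)\,X_j}{\sigma_N\sqrt{\mu(N)}}.
\]
The split is \emph{null} if $\EE\psi_{N,j}=0$, that is, if its children have the same mean. Irrelevant splits are always null.

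A \emph{path} from a cell $C'$ to a cell $C\subseteq C'$ is a finite sequence $C'=N_0\supset N_1\supset\dots\supset N_r$ in which $N_a$ is a child of $N_{a-1}$ along some coordinate $j_a$, and $N_r$ has cell $C$. Step $a$ has score $\psi_a:=\psi_{N_{a-1},j_a}$. A path may use any finite number of irrelevant covariates, so the next definition does not involve $p$.

\begin{definition}
The \textbf{cost} of a path with $h$ irrelevant steps is
\begin{equation}
\label{eq:cost}
\min\big\{\|\xi\|^2:\ \xi\in L^2,\ |\ip{\xi}{\psi_a}|\ge1\text{ for every null step }a\big\}-h.
\end{equation}
Let $\kappa(C',C)$ be the infimum of the costs of paths from $C'$ to $C$, and put $\kappa(C):=\kappa(\mathcal X,C)$. The \textbf{exponent} of a function $f$ of $x_S$ is
\[
\kappa(f):=\min\big\{z\ge0:\ f\in\operatorname{span}\{\ind_C:\kappa(C)\le z\}\big\}.
\]
Finally, $\kappa^*:=\max\{\kappa(m),\max_e\kappa(G(e\mid\cdot))\}$ and $\kappa^Y:=\max_y\kappa(F_Y(y\mid\cdot))$.
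\end{definition}

The scores along a path are linearly independent, because $\psi_a$ is nonzero on $N_{a-1}\setminus N_a$ and later scores vanish there. Hence costs are finite. The irrelevant scores are orthonormal, so costs are nonnegative.

To interpret (\ref{eq:cost}), think of the empirical scores as a Gaussian process. A null split wins only if its score exceeds the maximum of order $p$ competitors. In units in which that maximum is one, a fluctuation $\xi$ has probability about $p^{-\|\xi\|^2}$. Each irrelevant step returns a factor $p$, because any irrelevant covariate will do. Irrelevant steps matter because their scores can be correlated with later relevant scores.

\subsection{Examples}

Let $\deg f$ be the degree of $f$ as a multilinear polynomial. Below, $\beta>0$, and $W$ is centered, continuously distributed, and independent of $X$. The models are scaled so that $|Y|\le1$.

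\begin{proposition}
\label{prop:examples}
Under Assumption~\ref{as:model}, the following hold.
\begin{enumerate}
\item[(a)] $\kappa(f)\le\deg f$ for every $f$, so $\kappa^*\le s$. If $m$ is not constant, then $\kappa(m)\le\deg m-1$.
\item[(b)] Let $Y=\beta\sum_{l=1}^r\prod_{j\in S_l}X_j+W$, where $S_1,\dots,S_r$ partition $S$ into sets of size $D\ge2$. Then
\[
\kappa^*=\kappa(m)=D-1,\qquad\kappa^Y=r(D-1).
\]
\item[(c)] Let $Y=\beta X_1+\sigma(X_2)W$, where $S=\{1,2\}$ and $\sigma(1)\neq\sigma(-1)$ are positive. Then $\kappa(m)=0$ and
\[
\kappa^*=\frac{\big(1-(1+\sqrt2)\rho\big)_+^2}{1-\rho^2},\qquad
\rho:=\frac{|\sigma(1)^2-\sigma(-1)^2|}{\sigma(1)^2+\sigma(-1)^2}.
\]
\end{enumerate}
\end{proposition}

Part (b) explains the advantage of errors over responses. The mean is a sum, so different trees can supply different interactions, and nothing remains to be learned about $x$ once the mean is subtracted. The response distribution is not additive, and estimating it directly requires single branches that find all $r$ interactions. Part (c) is a binary version of the example on which Lu and Hardin found that all the methods they compared performed poorly.

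\section{Theoretical Result}
\label{sec:theory}

We need two further assumptions. Both concern only sizes and tuning parameters.

\begin{assumption}
\label{as:tree}
$p_{\rm try}/p\to\gamma\in(0,1)$ and $k\to\infty$.
\end{assumption}

\noindent This includes the customary choice $p_{\rm try}=\lfloor p/3\rfloor$. The depth may grow arbitrarily slowly.

\begin{assumption}
\label{as:size}
For some constants $a_0,a_1>0$, we have $\max(n,B)\le p^{a_1}$ and
\[
1\le t\le p^{-a_0}\min(n2^{-k},B).
\]
\end{assumption}

\noindent The iteration thus stops well before $t$ reaches the node size $n2^{-k}$ or the number of trees.

Say that a loss has \emph{threshold exponent} $\kappa$ if two statements hold for every $\epsilon>0$. When $t\ge p^{\kappa+\epsilon}$, the loss tends to zero in probability. When $t\le p^{\kappa-\epsilon}$, it exceeds a positive constant with probability tending to one.

\begin{theorem}
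\label{th:main}
Under Assumptions~\ref{as:model}--\ref{as:size}, the following hold.
\begin{enumerate}
\item[(a)] The loss $\|\hat\varphi_t-m\|^2$ has threshold exponent $\kappa(m)$.
\item[(b)] The loss $\|\hat\varphi_{t-1}-m\|^2+\int\|\hat F_t(e\mid\cdot)-G(e\mid\cdot)\|^2\,de$ has threshold exponent $\kappa^*$.
\item[(c)] The loss $\int\|\hat F^Y_t(y\mid\cdot)-F_Y(y\mid\cdot)\|^2\,dy$ has threshold exponent $\kappa^Y$.
\item[(d)] If $B\le p^{\kappa(m)-\epsilon}$ for some $\epsilon>0$, then the distance from $m$ to the linear span of all leaf indicators of the forest exceeds a positive constant with probability tending to one.
\end{enumerate}
\end{theorem}

With slowly growing depth, $p^{\kappa^*+\epsilon}$ observations and trees therefore suffice, for any $\epsilon>0$. One need not know $\kappa^*$ to choose $t$: the largest value allowed by Assumption~\ref{as:size} is above the threshold whenever any allowed value is.

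\begin{corollary}
\label{cor:main}
Suppose Assumptions~\ref{as:model}--\ref{as:size} hold and $t\ge p^{\kappa^*+\epsilon}$ for some $\epsilon>0$. Then, for every $\alpha\in(0,1)$,
\[
\max_{x\in\mathcal X}\EE\Big|\Pr\big(Y\in\widehat{\rm PI}_{\alpha,t}(x)\mid X=x,\ \mathcal D_n,\ \text{the forest}\big)-(1-\alpha)\Big|\to0.
\]
For any fitted predictor $\tilde\varphi$ with values in $[-3,3]$, consistent or not,
\[
\max_{x\in\mathcal X}\EE\int\big\{\tilde F_t(e\mid x)-F_Y(e+\tilde\varphi(x)\mid x)\big\}^2de\to0.
\]
The resulting estimates of its conditional bias and mean squared prediction error, given the fit, are consistent at every $x$.
\end{corollary}

The main difficulty is that all trees share one data set. A rare path could owe its average probability to exceptional data sets, in which case growing more trees would not help. We show that this does not happen at the level of exponents. A long initial run of irrelevant splits spreads the required fluctuation over many almost unrelated nodes, and the run can be inserted at arbitrarily small cost (Lemmas~\ref{lem:pad} and~\ref{lem:lower}).

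\section{Conclusion}
\label{sec:conclusion}

In sparse models with uniform binary covariates, a large enough forest retains the information needed to estimate its own conditional error distribution, even when its predictions miss the signal entirely. Iterating the out-of-bag correction extracts that information, and (\ref{eq:cost}) determines how many iterations are needed.

The result has limits. The weights are computed in nodes of polynomial size, so for fully grown trees they count cohabitation in non-terminal nodes, a modification that \citet{lu2021} mention. The negative statements concern the range in Assumption~\ref{as:size}. They are not lower bounds for arbitrary estimators, since exhaustive search over subsets needs only of order $\log p$ observations. Finally, our proofs use the fact that all nodes of a given depth have the same probability. We do not treat continuous or dependent covariates.

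\appendix

\section{Proofs}

Throughout, $K$ denotes a constant that does not depend on $p$, and $p$ is large. An event has \emph{overwhelming probability} if its complement has probability smaller than every power of $1/p$. Put
\[
L:=2^k,\qquad\lambda:=\sqrt{\log p},\qquad\Lambda:=\log^5p,\qquad q:=(1-1/n)^n\ge1/4.
\]
Assumption~\ref{as:size} gives $k=O(\log p)$ and $n/L\ge p^{a_0}$. Let $P_n$ be the empirical measure and $\|u\|_n^2:=n^{-1}\sum_iu_i^2$, identifying functions with their sample values. For a generic tree with bootstrap counts $w_i$ and $o_i:=\ind(w_i=0)$, let
\[
Z(f):=n^{-1/2}\sum_if(X_i,Y_i),\qquad Z^w(f):=n^{-1/2}\sum_iw_if(X_i,Y_i).
\]

Let $\mathcal H$ be the space of tuples $c=(c_1,\dots,c_B)$ in which $c_b$ is a function that is constant on the leaves of tree $b$. Define
\[
\|c\|_{\mathcal H}^2:=B^{-1}\sum_b\|c_b\|^2,\qquad\A c:=B^{-1}\sum_bc_b.
\]
The fitted trees form an element $c^{\rm RF}$ with values in $[-1,1]$, and $\hat\varphi=\A c^{\rm RF}$.

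Let $\Phi$ be the finite-dimensional space of functions $f(X_S)+Yg(X_S)$. For a set $I$ of irrelevant coordinates, put $\chi_I:=\prod_{j\in I}X_j$ and $\xi^I:=\EE[\xi\mid X_S,Y,X_I]$. Every score is a finite sum of terms $\phi\chi_I$ with $\phi\in\Phi$.

We first prove the results of the main text from Lemmas~\ref{lem:conc}--\ref{lem:lower}, and then prove the lemmas.

\subsection{Proofs of Proposition~\ref{prop:examples}, Theorem~\ref{th:main}, and Corollary~\ref{cor:main}}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(a) A path with a single relevant step costs one if the step is null and zero otherwise. By the triangle inequality in Lemma~\ref{lem:pad}, $\kappa(C)$ is at most the depth of $C$. Hence $\kappa(f)\le\deg f$.

Let $D=\deg m\ge1$, let $\prod_{j\in T}x_j$ be a monomial of $m$ with $|T|=D$, and pick $j\in T$. The function $\EE[m(X)X_j\mid X_{T\setminus\{j\}}]$ is not identically zero. So some cell fixing exactly $T$ is reached by a non-null last step and has $\kappa(C)\le D-1$. Its indicator is a nonzero multiple of the monomial plus terms of degree at most $D-1$. Thus $\kappa(m)\le D-1$.

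(b) A split on $j\in S_l$ is non-null if $j$ is the last free coordinate of $S_l$. In every other split, $X_j$ is independent of $Y$ within the node. Earlier scores are functions of $Y$ alone on that node, so all null scores along a path are orthonormal. A cell fixing the set $T$ therefore has
\[
\kappa(C)=\textstyle\sum_l\min(|T\cap S_l|,D-1).
\]
This depends only on $T$ and increases with $T$, so $\kappa(f)$ is its maximum over the monomials of $f$. Hence $\kappa(m)=D-1$, and $G$ does not depend on $x$. For $y$ just above the lower end of the support of $Y$, $F_Y(y\mid x)$ is a positive multiple of the indicator that all $r$ products equal $-1$. This contains the monomial with $T=S$, so $\kappa^Y=r(D-1)$.

(c) Splits on the first covariate are non-null, so cells that leave the second free have $\kappa(C)=0$. A path to any other cell has exactly one relevant null step. Let $b_l$ be the absolute inner product of its score with an irrelevant score $l$ levels earlier, and put $b_l=0$ if there is none. Later irrelevant scores are orthogonal to it. Direct calculation gives $b_l\le\rho2^{-l/2}$, with equality if the first covariate was split before both steps. Choosing signs favorably, the cost is
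\[
\min\Big\{\sum_l(z_l^2-1)+y^2:\ z_l\ge1,\ \sum_lb_lz_l+\Big(1-\sum_lb_l^2\Big)^{1/2}y\ge1\Big\}
=\frac{(1-\sum_lb_l)_+^2}{1-\sum_lb_l^2}.
\]
Indeed, $z_l=1$ satisfies the optimality conditions, because $(1-\sum b_l)_+/(1-\sum b_l^2)\le1$. The right side is nonincreasing in each $b_l$. Its infimum is therefore approached by splitting the first covariate, then many irrelevant ones, and then the second. Now use $\sum_{l\ge1}2^{-l/2}=1+\sqrt2$, $\sum_{l\ge1}2^{-l}=1$, and the fact that $G$ depends on $x_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Each estimator has the form
\[
\hat f=\Big[\A c^0+\sum_iv_i^{(t)}(\cdot)u_i\Big],\qquad u\in[-2,2]^n,\quad c^0\in\{0,c^{\rm RF}\},
\]
possibly with $t-1$ in place of $t$. By Lemma~\ref{lem:iter}, the weighted sum is $\A c_t/d$, where $d\to1$ uniformly. Because of the truncation, with probability tending to one, for every $u$ there is $c=c^0+c_t$ with
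\begin{equation}
\label{eq:form}
\max_x\big|\hat f(x)-[\A c(x)]\big|=o(1),\qquad\|c\|_{\mathcal H}\le K\sqrt t,
\end{equation}
where the $o(1)$ term does not depend on $u$.

\medskip\noindent\emph{Above the threshold.}
Let $U$ be a fixed function of $(X_S,Y)$ with $|U|\le1$, and let $f=\EE[U\mid X]$. Suppose that $t\ge p^{\kappa(f)+\epsilon}$ and
\begin{equation}
\label{eq:input}
\|u+\A c^0-U\|_n=o_P(1).
\end{equation}
We claim that $\|\hat f-f\|+\|\hat f-f\|_n=o_P(1)$.

Write $f$ as a linear combination of indicators of cells with $\kappa(C)\le\kappa(f)$. Since $B\ge t$, Lemma~\ref{lem:lower} with $\epsilon/2$ gives $c^f\in\mathcal H$ with $\|c^f\|_{\mathcal H}^2=o_P(t)$ and $\|\A c^f-f\|_n=o_P(1)$. Apply (\ref{eq:oracle}) to $c^f-c^0$. Truncation only reduces the distance to $U$, so
\begin{equation}
\label{eq:train}
\|U-\hat f\|_n\le\|U-f\|_n+o_P(1).
\end{equation}

Every leaf has measure $1/L$. Hence the function $\A c$ in (\ref{eq:form}) belongs to the nonrandom class
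\[
\mathcal F:=\Big\{\sum_R\beta_R\ind_R:\ \sum_R|\beta_R|\le KL\sqrt t\Big\},
\]
where $R$ ranges over the at most $(2p)^k$ nodes of depth $k$. By Bernstein's inequality and a union bound, the Rademacher complexity of $\mathcal F$ is at most
\[
KL\sqrt t\left(\sqrt{\frac{k\log p}{Ln}}+\frac{k\log p}{n}\right)\to0.
\]
Symmetrization and contraction show that $\|U-[g]\|_n^2-\|U-[g]\|^2=o_P(1)$ uniformly over $g\in\mathcal F$, and likewise with $f$ in place of $U$. The claim follows from (\ref{eq:form}), (\ref{eq:train}), and $\|U-\hat f\|^2=\|U-f\|^2+\|\hat f-f\|^2$.

For (a), take $u_i=E_i$, $c^0=c^{\rm RF}$, and $U=Y$. Then (\ref{eq:input}) is (\ref{eq:oob}). For (c), take $c^0=0$ and $u=U=\ind(Y\le y)$. For (b), the claim for $\hat\varphi_{t-1}$ and (\ref{eq:oob}) give $\|E^{(t-1)}-(Y-m)\|_n=o_P(1)$. Since $G$ is continuous, (\ref{eq:input}) then holds with $c^0=0$, $u_i=\ind(E_i^{(t-1)}\le e)$, and $U=\ind(Y-m(X)\le e)$. The integrands in (b) and (c) are bounded and vanish outside $[-4,4]$, so dominated convergence completes this half.

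\medskip\noindent\emph{Below the threshold.}
Let $\kappa>0$ and $t\le p^{\kappa-\epsilon}$. Put $\mathcal V:=\operatorname{span}\{\ind_C:\kappa(C)<\kappa\}$. Call a leaf \emph{rare} if its cell has $\kappa(C)\ge\kappa$. Let $\nu$ be the total measure of the rare leaves of a tree, averaged over the $B$ trees. Lemma~\ref{lem:upper} gives $\EE\nu\le p^{-\kappa+o(1)}$.

In (\ref{eq:form}), write $\A c=f_1+f_2$, where $f_2$ collects the rare leaves. By the Cauchy--Schwarz inequality,
\[
\big\|[\A c]-[f_1]\big\|^2\le6\int|f_2|\,d\mu\le6\|c\|_{\mathcal H}\sqrt\nu=o_P(1),
\]
uniformly in $u$. For each value of the irrelevant coordinates, $f_1$ lies in $\mathcal V$ as a function of $x_S$. If $f$ is a function of $x_S$ with $|f|\le1$, then $|[f_1]-f|\ge2$ wherever the truncation is active. Therefore, uniformly in $u$ and $f$,
\[
\|\hat f-f\|\ge2^{-s/2}\min\Big\{2,\ \min_{g\in\mathcal V}\|g-f\|_\infty\Big\}-o_P(1).
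\]
The first term is positive when $\kappa(f)=\kappa$, which proves (a). For $f=G(e\mid\cdot)$ or $f=F_Y(y\mid\cdot)$ it is continuous in $e$ or $y$. If it is positive somewhere, it is therefore positive on an interval. This proves (b) and (c).

For (d), take $\kappa=\kappa(m)$. The values of the irrelevant coordinates that are compatible with some rare leaf have measure at most $2^sB\nu=o_P(1)$. At all other values, every combination of leaf indicators lies in $\mathcal V$, whereas $m\notin\mathcal V$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The loss in Theorem~\ref{th:main}(b) is bounded, so its expectation tends to zero. It is the average over $x$ of a pointwise loss. The model and the algorithm are invariant under sign changes of irrelevant coordinates, so the expected pointwise loss depends only on $x_S$. It therefore tends to zero uniformly in $x$.

The statement about $\tilde F_t$ follows from $F_Y(e+\tilde\varphi(x)\mid x)=G(e+\tilde\varphi(x)-m(x)\mid x)$ and $\int\{G(e+z\mid x)-G(e\mid x)\}^2de\le|z|$. The moments converge by integration by parts on a bounded interval.

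For coverage, it suffices to show that $G(\hat Q_t^\alpha(x)\mid x)\to\alpha$ in probability for each $\alpha$. For small $\eta>0$, let $e_1<e_2$ be the first points where $G(\cdot\mid x)$ equals $\alpha+\eta$ and $\alpha+2\eta$. If $\hat Q_t^\alpha(x)\ge e_2$, then $\hat F_t(\cdot\mid x)<\alpha$ on a subset of $[e_1,4]$ of length at least $e_2-e_1$. The pointwise loss is then at least $\eta^2(e_2-e_1)$, which has vanishing probability. The other direction is symmetric. There are only finitely many functions $G(\cdot\mid x)$, so the convergence is uniform in $x$.
\end{proof}

\subsection{Concentration and Stability of the Iteration}

Assumptions~\ref{as:model}--\ref{as:size} are in force in all the lemmas.

\begin{lemma}
\label{lem:conc}
For a single tree, the following event $\mathcal G$ has overwhelming probability: $\max_iw_i\le\log p$, and
\begin{equation}
\label{eq:conc}
\Big|\frac1n\sum_i\omega_i\ind_N(X_i)Y_i^r-\EE\big[\ind_N(X)Y^r\big]\Big|\le\Lambda\sqrt{\mu(N)/n}
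\end{equation}
for all nodes $N$ of depth at most $k+s$, all $r\in\{0,1,2\}$, and each of the four sequences $\omega_i=1$, $w_i$, $w_i^2/2$, $o_i/q$. On $\mathcal G$, at every node of depth less than $k$, a non-null split has a larger gain than every null split. If the values of $|Z^w(\psi)|$ for two null splits differ by at least one, the larger value has the larger gain.
\end{lemma}

\begin{proof}
We have $\Pr(w_i\ge l)\le1/l!$ and $\EE w_i^2=2-1/n$. Apply the bounded differences inequality to the $n$ bootstrap draws, with counts truncated at $\log p$. With overwhelming probability, $|n^{-1}\sum_i\omega_i-1|\le n^{-1/2}\log^3p$ for all four sequences. Given such $w$, Bernstein's inequality gives (\ref{eq:conc}) for one node with failure probability at most $\exp(-\log^3p)$. There are $\exp(O(\log^2p))$ nodes.

Let $A_0,A_1,A_2,A_3$ be the values of $n^{-1}\sum_iw_i\ind_N(X_i)g(X_i,Y_i)$ for $g=1$, $X_j$, $Y-m_N$, and $(Y-m_N)X_j$. The gain equals
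\[
n\,\frac{(A_3-A_1A_2/A_0)^2}{A_0-A_1^2/A_0}.
\]
On $\mathcal G$, each $A_l$ is within $K\Lambda\sqrt{\mu(N)/n}$ of its mean. For a null split, it follows that $|Z^w(\psi_{N,j})|\le K\Lambda$ and that the square root of the gain is
\[
\sigma_N|Z^w(\psi_{N,j})|+O\big(\Lambda^2/\sqrt{n\mu(N)}\big).
\]
For a non-null split it is at least $\sqrt{n\mu(N)}/K$, since there are finitely many cells. Finally, $n\mu(N)\ge p^{a_0}$ and $\sigma_N\ge1/K$.
\end{proof}

\begin{lemma}
\label{lem:iter}
With probability tending to one, there is a function $d$ with $\max_x|d(x)-1|=o(1)$ such that the following holds for all $u\in[-2,2]^n$. The function $g_t=\sum_iv_i^{(t)}(\cdot)u_i$ equals $\A c_t/d$ with $\|c_t\|_{\mathcal H}\le K\sqrt t$, and, for every $c\in\mathcal H$,
\begin{equation}
\label{eq:oracle}
\|u-g_t\|_n\le(1+o(1))\|u-\A c\|_n+K\|c\|_{\mathcal H}/\sqrt t+o(1).
\end{equation}
Moreover,
\begin{equation}
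\label{eq:oob}
n^{-1}\sum_i\big\{\hat\varphi^{(i)}(X_i)-\hat\varphi(X_i)\big\}^2=o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
Since $B\le p^{a_1}$, the event $\mathcal G$ holds for all trees with overwhelming probability. Regard $\A$ as a map into $(\mathbb R^n,\|\cdot\|_n)$. Its norm is at most $1+o(1)$ by (\ref{eq:conc}). Its adjoint and the out-of-bag version of the adjoint are
\[
(\A^*u)_b(x)=\frac Ln\sum_i\ind(X_i\in R_b(x))u_i,\qquad
(\Gamma u)_b(x):=\frac L{qn}\sum_io_{ib}\ind(X_i\in R_b(x))u_i.
\]
Put $d:=\A\Gamma\ind$. Then $\sum_iv_i(\cdot)u_i=\A\Gamma u/d$, and $d\to1$ uniformly by (\ref{eq:conc}).

\medskip\noindent\emph{The asymmetry is small.}
Let $\Delta:=\Gamma-\A^*$. Then $\|\Delta\|^2=\|B^{-1}\sum_bH_b\|$, where
\[
H_b:=\frac Ln\sum_{R\text{ leaf of }b}a_{R,b}a_{R,b}^\top,\qquad a_{R,b}:=\big((o_{ib}/q-1)\ind_R(X_i)\big)_{i\le n}.
\]
Condition on data satisfying (\ref{eq:conc}) for $\omega_i=1$. The $H_b$ are independent and positive semidefinite. The leaves of a tree are disjoint, so $\|H_b\|\le18$.

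The $o_{ib}$, $i\le n$, are negatively associated \citep{joagdev1983}. Treating the positive and negative entries of a fixed $u$ separately, we see that $a_{R,b}^\top u$ is sub-Gaussian for every fixed node $R$, with variance proxy $K\sum_i\ind_R(X_i)u_i^2$. Taking a maximum over all nodes of depth $k$ removes the dependence of the leaves on the bootstrap sample:
\[
\EE[u^\top H_bu\mid\mathcal D_n]\le\frac Ln\,u^\top u\ \EE\Big[\max_R\frac{(a_{R,b}^\top u)^2}{\sum_i\ind_R(X_i)u_i^2}\,\Big|\,\mathcal D_n\Big]\le\frac{KLk\log p}{n}\,u^\top u,
\]
with $0/0=0$. For independent positive semidefinite $n\times n$ matrices of norm at most $M$, the matrix Chernoff inequality gives $\EE\|\sum H_b\|\le2\|\sum\EE H_b\|+M\log n$ \citep[Theorem 5.1.1]{tropp2015}. Hence
\[
t\|\Delta\|^2=O_P\Big(\frac{tLk\log p}{n}+\frac{t\log n}{B}\Big)=o_P(1).
\]

\noindent\emph{The iteration.}
Give $\mathbb R^n$ the norm $\|u\|_d^2:=n^{-1}\sum_id(X_i)u_i^2$ and put $T:=d^{-1}\A$. Then $T^*=\A^*$ and $\|T\|^2\le3/2$. The recursion for $g_l=\A c_l/d$ is $c_0=0$ and $c_{l+1}=c_l+(T^*+\Delta)r_l$, where $r_l:=u-Tc_l$. Solving it gives
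\begin{align*}
r_t&=(I-TT^*)^tu-\sum_{l<t}(I-TT^*)^{t-1-l}T\Delta r_l,\\
c_t&=\sum_{l<t}(I-T^*T)^{t-1-l}(T^*u+\Delta r_l).
\end{align*}
For $0\le z\le3/2$, we have $|1-z|\le1$, $\sqrt z|1-z|^l\le K/\sqrt{l+1}$, and $|1-(1-z)^t|\le\sqrt{2tz}$. The sum in the first line thus has norm at most $K\sqrt t\|\Delta\|\max_{l<t}\|r_l\|_d$. By induction, $\|r_l\|_d\le2\|u\|_d$ for $l\le t$, so that sum is $o(1)$. The second line then gives $\|c_t\|_{\mathcal H}\le K\sqrt t$. Finally,
\[
\|(I-TT^*)^tu\|_d\le\|u-Tc\|_d+K\|c\|_{\mathcal H}/\sqrt t,
\]
which proves (\ref{eq:oracle}) because $d\to1$.

For (\ref{eq:oob}), return to $\|\cdot\|_n$. We have $(\Gamma^*c)_i=(qB)^{-1}\sum_bo_{ib}c_b(X_i)$, so $(\Gamma^*c^{\rm RF})_i=\hat\varphi^{(i)}(X_i)(\Gamma^*\ind)_i$. Both $\|\Gamma^*c^{\rm RF}-\hat\varphi\|_n$ and $\|\Gamma^*\ind-1\|_n$ are at most $\|\Delta\|$, and $|\hat\varphi^{(i)}|\le1$.
\end{proof}

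\subsection{Padding a Path with Irrelevant Splits}

\begin{lemma}
\label{lem:pad}
Let $C\subseteq C'$ be cells and let $\epsilon>0$. There is $\eta>0$ such that, for every large $\ell$, there are a path from $C'$ to $C$ and a function $\xi$ with the following properties. The path has $h$ irrelevant steps, including its first $\ell$ steps. The function is a sum of terms $\phi\chi_I$, with $\phi\in\Phi$ and $I$ a set of irrelevant coordinates of the path. Moreover,
\begin{enumerate}
\item[(i)] $\|\xi\|^2\le h+\kappa(C',C)+\epsilon$;
\item[(ii)] $|\ip{\xi}{\psi_a}|$ is at least $1$ at irrelevant steps and at least $1+\eta$ at relevant null steps;
\item[(iii)] $\|\xi^I\|^2\le3|I|/2$ for all $I$, and in particular $\xi^\emptyset=0$.
\end{enumerate}
Also, $\kappa(C'',C)\le\kappa(C'',C')+\kappa(C',C)$ whenever $C\subseteq C'\subseteq C''$.
\end{lemma}

\begin{proof}
Take a nearly optimal path, with $h_1$ irrelevant steps and scores $\psi_a$. Slightly enlarging the minimizer in (\ref{eq:cost}) gives $\eta>0$ and $\xi_0$ in the span of the scores such that $|\ip{\xi_0}{\psi_a}|\ge1+2\eta$ at null steps and $\|\xi_0\|^2\le h_1+\kappa(C',C)+\epsilon$. Write
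\[
\xi_0=z\zeta+\xi_1,\qquad\zeta:=\frac{\ind_{C'}(X)(Y-m_{C'})}{\sigma_{C'}\sqrt{\mu(C')}},\qquad\xi_1\perp\zeta.
\]
There are numbers $z_1,z_2,\dots$ and an integer $l_0$ with
\[
|z_l|\ge1,\qquad|z_l|=1\text{ for }l>l_0,\qquad\sum_lz_l2^{-l/2}=z,\qquad\sum_l(z_l^2-1)\le z^2.
\]
If $|z|\le1+\sqrt2$, choose signs $z_l$ greedily. This works because each $2^{-l/2}$ is at most the sum of the later terms. Otherwise, take $z_l=\operatorname{sign}(z)\max(1,\theta2^{-l/2})$, with $\theta\in[0,|z|]$ chosen by continuity.

Prefix the path with splits on new irrelevant covariates $U_\ell,\dots,U_1$, in that order, always keeping the positive child. Put $e_l:=\prod_{l<l'\le\ell}\{(1+U_{l'})/\sqrt2\}$. The new steps have scores $\phi_l:=e_lU_l\zeta$, and the old scores become $e_0\psi_a$. Define
\[
\xi:=\sum_{l\le\ell}z_l\phi_l+(e_0-2^{-\ell/2})\xi_1.
\]
The summands are orthogonal, and $\EE e_0=2^{-\ell/2}$, $\EE e_0^2=1$. Thus $\|\xi\|^2\le\ell+z^2+\|\xi_1\|^2$, which is (i). Next, $\ip{\xi}{\phi_l}=z_l$. Since $\EE[e_0e_lU_l]=2^{-l/2}$,
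\[
\ip{\xi}{e_0\psi_a}=\sum_{l\le\ell}z_l2^{-l/2}\ip{\zeta}{\psi_a}+(1-2^{-\ell})\ip{\xi_1}{\psi_a}\to\ip{\xi_0}{\psi_a},\qquad\ell\to\infty,
\]
which gives (ii).

For (iii), suppose that $I$ contains $r$ of the new covariates. If $r=0$, then $\xi^I=0$. Otherwise, note that the summands remain orthogonal after conditioning. We have $\phi_l^I=0$ unless $I$ contains $U_l$, and $\|\phi_l^I\|^2\le\min(1,2^{r+l-\ell})$. The last summand contributes at most $2^{r-\ell}\|\xi_1\|^2$. Using $2^r/r\le2^\ell/\ell$,
\[
\|\xi^I\|^2\le r+2^{r+l_0-\ell}\|\xi_0\|^2\le r\big(1+2^{l_0}\|\xi_0\|^2/\ell\big)\le3r/2.
\]

For the triangle inequality, take a path from $C''$ to $C'$ with minimizer $\xi'$. Let $e$ be the indicator of its irrelevant constraints, scaled to have norm one. Append the padded path, using different irrelevant coordinates, and consider $\xi'+e\xi$. Since $\xi^\emptyset=0$, the function $e\xi$ is orthogonal to $\xi'$ and to the scores of the first path. A score $\psi$ of the padded path becomes $e\psi$, and $|\ip{\xi'}{e\psi}|\le\|\xi'\|\|\psi^\emptyset\|$. This is zero at irrelevant steps, and at most $2^{-\ell/2}\|\xi'\|\le\eta$ at relevant steps when $\ell$ is large. So $\xi'+e\xi$ is feasible in (\ref{eq:cost}), with squared norm $\|\xi'\|^2+\|\xi\|^2$. Take the infimum over the first path and let $\epsilon\to0$.
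\end{proof}

\subsection{How Often a Tree Reaches a Cell}

\begin{lemma}
\label{lem:upper}
For every cell $C$, uniformly in $x\in C$, the probability that $R_1(x)$ has cell $C$ is at most $p^{-\kappa(C)+o(1)}$.
\end{lemma}

\begin{proof}
Let $\mathcal R:=((X_{i,S},Y_i))_{i\le n}$ be the relevant data, and put $\tau:=2\lambda-\sqrt\lambda$.

\medskip\noindent\emph{Step 1: chosen null splits have $|Z^w(\psi)|\ge\tau$.}
Draw a candidate set in advance for every node of depth less than $k$. Fix such a node $N$. Condition on its candidate set, $w$, $\mathcal R$, and the data columns fixed in $N$. At least $\gamma p/2$ candidates $j$ are irrelevant and free. Their statistics $Z^w(\psi_{N,j})$ are independent sums $\sum_ia_iX_{ij}$ of random signs, with common coefficients. On $\mathcal G$, both $\max_i|a_i|$ and $|\sum_ia_i^2-2|$ are polynomially small.

Tilt such a sum exponentially with parameter $\theta=(\tau+4)/2$. Its mean becomes $\tau+4+o(1)$ and its variance is at most $2+o(1)$. So it lies in $[\tau+1,\tau+7]$ with tilted probability at least $1/2$. Undoing the tilt, it is at least $\tau+1$ with probability at least
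\[
\tfrac12\exp\{\theta^2-\theta(\tau+7)-o(1)\}=p^{-1}\exp\{\lambda^{3/2}-O(\lambda)\}.
\]
The probability that no candidate reaches $\tau+1$ is thus at most $\exp(-e^{\lambda})$. A union bound over nodes and Lemma~\ref{lem:conc} prove the claim, with overwhelming probability.

\medskip\noindent\emph{Step 2: reduction to short blocks.}
Fix the levels at which the branch to $x$ splits each coordinate of $C$. There are at most $k^s=p^{o(1)}$ choices. Mark these levels and the $h_0:=\lceil3\log_2\Lambda\rceil$ levels preceding each, as far as they exist. A \emph{block} is a maximal run of marked levels. A block that does not start at the root begins with at least $h_0$ irrelevant steps.

Let $H\le sh_0$ be the number of marked irrelevant levels. Prescribe the coordinates used there, in at most $p^H$ ways. Also prescribe the signs $\varsigma_a$ of $Z^w(\psi_a)$ at marked null steps, in $p^{o(1)}$ ways. Define a \emph{forced branch} to $x$ as follows. At marked levels it uses the prescribed coordinate. At other levels it uses the best irrelevant candidate that is not prescribed for any level. If the actual branch agrees with our prescriptions, it equals the forced branch. By Step 1, we need only bound the probability that $\varsigma_aZ^w(\psi_a)\ge\tau$ at all marked null steps of the forced branch.

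\medskip\noindent\emph{Step 3: one block.}
A block starts at a node $C'\cap N'$, where $N'$ contains the earlier irrelevant constraints. Its steps form a nonrandom path from $C'$ to a cell $C''$, with $h$ irrelevant steps and scores $\psi_a$. On the forced branch the scores are $e\psi_a$, where $e:=\ind_{N'}/\sqrt{\mu(N')}$. A block without null steps has $h=\kappa(C',C'')=0$ and can be ignored.

Otherwise, let $\xi$ minimize $\|\xi\|$ subject to $\varsigma_a\ip{\xi}{\psi_a}\ge1$ at null steps. Then
\[
\|\xi\|^2\ge\varrho^2:=h+\kappa(C',C''),\qquad\xi=\sum_a\beta_a\varsigma_a\psi_a,\quad\beta_a\ge0,\quad\sum_a\beta_a=\|\xi\|^2,
\]
where the representation follows from the optimality conditions. The event for this block therefore implies $Z^w(e\xi)\ge\tau\|\xi\|^2$.

Suppose the block does not start at the root. Condition on $w$, the candidate sets, $\mathcal R$, and all irrelevant columns except those prescribed for this and later blocks. This determines $N'$ and the events for earlier blocks. It also determines whether $\max_iw_i\le\log p$ and whether (\ref{eq:conc}) holds for the intersections of $N'$ with cells, and we restrict attention to the case where they do.

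The summands of $Z^w(e\xi)$ are now independent, and its mean is $Z^w(e\xi^\emptyset)$. The function $\xi^\emptyset\in\Phi$ is centered. Since $\|\psi_a^\emptyset\|\le2^{-h_0/2}$ for every step, (\ref{eq:conc}) gives
\[
|Z^w(e\xi^\emptyset)|\le K\Lambda\|\xi^\emptyset\|\le K\Lambda2^{-h_0/2}\|\xi\|^2\le\|\xi\|^2.
\]
For each value of $X_S$, $\EE[\xi^2\mid X_S,Y]$ is a quadratic in $Y$ with coefficients $O(\|\xi\|^2)$. Hence (\ref{eq:conc}) with $\omega_i=w_i^2/2$ bounds the variance of $Z^w(e\xi)/\|\xi\|$ by $2$ plus a polynomially small term. Its summands are polynomially small, because $\|\xi\|_\infty\le K2^{h/2}\|\xi\|$ and $h=O(\log\log p)$. For a block starting at the root, condition on $w$ only. The mean is then zero, and the same variance and summand bounds hold.

In either case, $Z^w(e\xi)/\|\xi\|$ must exceed its conditional mean by at least $(\tau-1)\varrho$. By Bernstein's inequality and $\varrho^2=O(\log\log p)$, this has conditional probability at most
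\[
\exp\big\{-\varrho^2\lambda^2\big(1-O(\lambda^{-1/2})\big)\big\}=p^{-h-\kappa(C',C'')+o(1)}.
\]
Multiply over the at most $s$ blocks. The factors $p^{-h}$ cancel the $p^H$ choices of coordinates. By Lemma~\ref{lem:pad}, the remaining exponents sum to at least $\kappa(C)$.
\end{proof}

\begin{lemma}
\label{lem:lower}
For every cell $C$ and $\epsilon>0$, there is a random $c\in\mathcal H$ with
\[
\|c\|_{\mathcal H}^2=O_P\big(p^{\kappa(C)+\epsilon}\big),\qquad
\|\A c-\ind_C\|_n^2=O_P\big(p^{\kappa(C)+\epsilon}/B\big)+o_P(1).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:pad} with $C'=\mathcal X$ and multiply $\xi$ by a number slightly above one. We obtain a fixed path with $h\ge1$ irrelevant steps, a function $\xi$, and a new $\eta>0$ such that
\begin{equation}
\label{eq:xi}
\|\xi\|^2\le h+\kappa(C)+\epsilon/2,\qquad|\ip{\xi}{\psi_a}|\ge1+\eta\text{ at null steps},\qquad\|\xi^I\|^2\le7|I|/4.
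\end{equation}
Each ordered $h$-tuple $J$ of distinct irrelevant coordinates gives a copy of this path, with final node $N_J$ and function $\xi_J$. There are $(1+o(1))p^h$ tuples. The data will supply half of the required fluctuation and the bootstrap the other half. Fix $\delta>0$, small relative to $\epsilon$, $\eta$, and the path.

\medskip\noindent\emph{Step 1: the data favor many tuples.}
Fix an orthonormal basis of $\Phi$. Call $J$ \emph{favored} if
\[
|Z(\phi\chi_I)/\lambda-\ip{\xi_J}{\phi\chi_I}|<\delta
\]
for all basis elements $\phi$ and nonempty $I\subseteq J$. With probability tending to one, the empirical Gram matrix of the basis is within $1/\lambda$ of the identity, and $|Z(f)|\le\sqrt\lambda\|f\|$ for all centered $f\in\Phi$. Condition on relevant data $\mathcal R$ with these properties.

Let $f$ be a fixed linear combination of functions $\phi\chi_I$ with $I\ne\emptyset$. The $f(X_i,Y_i)$ are independent, centered, and bounded, with average variance $\|f\|^2+o(1)$. Hence
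\[
\log\EE[e^{\lambda Z(f)}\mid\mathcal R]=\lambda^2\big(\|f\|^2/2+o(1)\big).
\]
By the G\"artner--Ellis theorem \citep[Theorem 2.3.6]{dembo1998}, any fixed finite vector of distinct statistics $Z(\phi\chi_I)/\lambda$ with $I\ne\emptyset$ lies in a given open box with probability $p^{-\inf|z|^2/2+o(1)}$, the infimum being over the box. This holds along every sequence of such $\mathcal R$, and hence uniformly. In particular, every tuple is favored with the same probability
\[
\pi=p^{-\|\xi\|^2/2+O(\delta)+o(1)}.
\]

Disjoint tuples are favored independently. Suppose instead that $J'$ shares with $J$ the coordinates in a nonempty set $I$ of its positions. The conditions on $J'$ indexed by sets not contained in $J$ involve new statistics, whose targets have squared norm $\|\xi\|^2-\|\xi^I\|^2$. So both tuples are favored with probability at most $\pi^2p^{\|\xi^I\|^2/2+O(\delta)+o(1)}$. There are $O(p^{2h-|I|})$ such pairs. By (\ref{eq:xi}), the expected number of overlapping favored pairs, including pairs with $J=J'$, is at most
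\begin{equation}
\label{eq:overlap}
(p^h\pi)^2p^{-1/8+O(\delta)+o(1)}=o\big((p^h\pi)^2\big).
\end{equation}
By Chebyshev's inequality, there are $(1+o_P(1))p^h\pi$ favored tuples. This is the second moment argument familiar from counts of small subgraphs \citep{janson2000}.

Call a favored tuple \emph{good} if every node $N$ that is split along its path satisfies
\begin{equation}
\label{eq:rivals}
\sum_{j\notin S\cup J}\cosh\big(\lambda Z(\psi_{N,j})\big)\le p^{3/2+\eta/4}.
\end{equation}
Given $\mathcal R$ and the columns in $J$, each term has mean at most $\exp(\lambda^2P_n\psi_{N,j}^2/2)$. The number $P_n\psi_{N,j}^2$ is determined by the conditioning, and it is at most $1+\eta/4$ when (\ref{eq:conc}) holds. In that case (\ref{eq:rivals}) fails with conditional probability at most $p^{-\eta/8}$. Thus the number of good tuples is $M=(1+o_P(1))p^h\pi$.

\medskip\noindent\emph{Step 2: a tree follows each good path with polynomial probability.}
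Now condition on the data. By Lemma~\ref{lem:conc} and Markov's inequality, we may assume that (\ref{eq:conc}) holds for $\omega_i=1$ and that $\mathcal G$ has overwhelming conditional probability. All estimates in this step are uniform over good $J$.

Let $\tilde\xi:=\xi_J-P_n\xi_J$. Let $Q$ be the bootstrap law under which each draw selects observation $i$ with probability $\{1+\lambda\tilde\xi(X_i,Y_i)/\sqrt n\}/n$. For any null score $\psi$ at a node of the path, (\ref{eq:conc}) gives
\[
\EE_QZ^w(\psi)=Z(\psi)+\lambda P_n(\tilde\xi\psi)=Z(\psi)+\lambda\ip{\xi_J}{\psi}+o(1),\qquad\operatorname{Var}_QZ^w(\psi)\le1+o(1).
\]
At a null step of the path, $\psi_a^\emptyset$ is centered and $J$ is favored. Therefore $Z(\psi_a)=\lambda\{\ip{\xi_J}{\psi_a}+O(\delta)+o(1)\}$. By (\ref{eq:xi}) and Chebyshev's inequality, with $Q$-probability tending to one, all null steps have $|Z^w(\psi_a)|\ge(2+3\eta/2)\lambda$.

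For a competitor $j\notin S\cup J$, we have $\ip{\xi_J}{\psi_{N,j}}=0$. The exponential Markov inequality with parameter $\lambda$ gives
\[
Q\big(|Z^w(\psi_{N,j})|\ge(2+\eta)\lambda\big)\le p^{-3/2-\eta+o(1)}\cosh\big(\lambda Z(\psi_{N,j})\big).
\]
By (\ref{eq:rivals}), the sum over competitors tends to zero.

Under $Q$, the log likelihood ratio of $Q$ to the ordinary bootstrap has mean $\lambda^2(\|\xi\|^2/2+o(1))$ and variance $O(\lambda^2)$. So the bounds on the path and on its competitors hold together with ordinary bootstrap probability at least $p^{-\|\xi\|^2/2-o(1)}$. This remains true after intersecting with $\mathcal G$. Independently, with probability at least $1/K$, the candidate set at each step contains the required coordinate and no other member of $S\cup J$. This uses $0<\gamma<1$. On these events, Lemma~\ref{lem:conc} shows that the tree makes every split of the path. The conditional probability $\pi_J$ that it does so thus satisfies
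\begin{equation}
\label{eq:mass}
M\min_{J\text{ good}}\pi_J\ge p^{h-\|\xi\|^2-O(\delta)-o(1)}\ge p^{-\kappa(C)-\epsilon}
\end{equation}
with probability tending to one.

\medskip\noindent\emph{Step 3: averaging over the good paths.}
Define
\[
c_b:=\frac{2^h}M\sum_{J\text{ good}}\frac{\ind(\text{tree }b\text{ follows path }J)}{\pi_J}\,\ind_{N_J},\qquad
\bar f:=\frac{2^h}M\sum_{J\text{ good}}\ind_{N_J}.
\]
Since $k\to\infty$, a node $N_J$ that occurs in a tree is a union of its leaves, so $c\in\mathcal H$. Given the data, the $c_b$ are independent with mean $\bar f$. Two different tuples prescribe different splits of some common node, so a tree follows at most one of them. By (\ref{eq:mass}),
\[
\EE\big[\|c_b\|_\infty^2\mid\mathcal D_n\big]=\frac{4^h}{M^2}\sum_{J\text{ good}}\frac1{\pi_J}\le4^hp^{\kappa(C)+\epsilon}.
\]
This gives the bound on $\|c\|_{\mathcal H}^2$ and shows that $\|\A c-\bar f\|_n^2=O_P(p^{\kappa(C)+\epsilon}/B)$.

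It remains to compare $\bar f$ with $\ind_C$. For disjoint $J$ and $J'$, the bounded functions $2^h\ind_{N_J}-\ind_C$ and $2^h\ind_{N_{J'}}-\ind_C$ are orthogonal under $\mu$. By (\ref{eq:conc}), their empirical inner product is $o(1)$ uniformly. By (\ref{eq:overlap}), overlapping pairs are a fraction $o_P(1)$ of all good pairs. Hence $\|\bar f-\ind_C\|_n=o_P(1)$.
\end{proof}

\end{document}
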